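# THE RANDOM TRANSPORTATION PROBLEM: AN EXACT SOLUTION FOR GUMBEL ENTRIES AND ARBITRARY MARGINS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Given supplies $r_1,\dots,r_m>0$ and demands $c_1,\dots,c_n>0$ with a common total $R$, a *plan* is a nonnegative matrix $p$ with these row and column sums (the *margins*). For a real $m$ by $n$ matrix $a$, the transportation problem asks for a plan attaining
$$M=\max_p\ \langle a,p\rangle,\qquad \langle a,p\rangle=\sum a_{ij}p_{ij}.$$
Motzkin [1] singled out the case of equal supplies and equal demands, the *equidistribution problem*, whose polyhedron depends on the arithmetic of $m$ and $n$. He also tested simple assignment procedures on random matrices. We join the two themes and ask what the solution of a random transportation problem looks like, how large it is, and how many steps it takes to find it.

For assignments much is known. With exponential entries the expected minimum tends to $\zeta(2)$ [2] and equals $\sum_{k\le n}k^{-2}$ [3]. There are extensions to degree constraints when each cell is used at most once [4], results on the moment generating function [5], and a central limit theorem for uniform entries [6]. For normal entries the leading term of the maximum is in [7]. With general margins the entries of the optimal plan take many sizes, and the vertices of the polyhedron are no longer equivalent. We know of no earlier exact solution in that setting.

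We show that all three questions have exact answers, for all $m,n$ and all margins, when the $a_{ij}$ are independent with the Gumbel law $P(a_{ij}\le x)=\exp(-e^{-x})$. The main result is that *the optimal plan has the same law as the plan obtained by putting the rows and columns in random cyclic order and shipping last in, first out.* The headings are:

- Bases and dual solutions
- The stack rule (the laws of the optimal plan and of $M$)
- The expected maximum (a closed formula)
- The equidistribution problem (its limiting constant has a corner at every rational ratio $m:n$)
- The number of pivots (an exact mean for a dual simplex method, below $(m+n)\log(m+n)$)
- Large matrices and other distributions
- Related problems

Under the sixth heading we suppose that no margin exceeds a fixed multiple of the average margin. We prove a central limit theorem, and show that the results on the plan and on $M$ carry over asymptotically to a class of laws that includes the normal law. Standard facts used are collected at the end.

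Conditioning on the optimal basis goes back to [8]. The count $(m+n-2)!$ of weighted plane trees that appears below is Kochetkov's [9], and the bijection of Sec. 3 is a form of that of Lu and Song [10]. What is new in Secs. 2 and 3 is that these trees give the law of a random linear program.

We write $N=m+n\ge3$, $H_k=1+\frac12+\dots+\frac1k$, and $\gamma$ for Euler's constant. Rows and columns are called *lines*; $i$ denotes a row, $j$ a column, and $v$ either. Put $b_i=r_i$, $b_j=-c_j$ and $w_v=|b_v|$. For a set $S$ of lines, $r(S)$ and $c(S)$ are its supply and demand, and $b(S)=r(S)-c(S)$. The entries are independent Gumbel variables unless otherwise stated.

**2. Bases and dual solutions.** A *tree* is a spanning tree $T$ of the complete bipartite graph on the lines. Its degrees $d_v$ sum to $N-1$ over the rows and also over the columns. Put
$$\pi(T)=\prod_v(d_v-1)!.$$
Deleting an edge $e$ divides the lines into two *sides*. Let $S_e$ be the side containing the row of $e$. The only matrix $p^T$ supported on $T$ with the given margins has $p^T_e=b(S_e)$.

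The margins are *nondegenerate* if $b(S)\ne0$ for every nonempty proper $S$. Then $T$ is *feasible* if all $b(S_e)>0$, and the feasible trees correspond to the vertices of the polyhedron. For degenerate $b$, fix nondegenerate margins $b'$ such that $b'(S)$ has the sign of $b(S)$ whenever $b(S)\neq0$, and call $T$ feasible if it is so for $b'$. The matrix $p^T$, formed with $b$, is still a plan.

Given $T$, solve $\lambda_i+\mu_j=a_{ij}$ for $ij\in T$. The *reduced costs* are $\bar a_{ij}=\lambda_i+\mu_j-a_{ij}$, and $T$ is *dual feasible* if they are positive off $T$. Every plan $q$ satisfies
$$\langle a,p^T\rangle-\langle a,q\rangle=\sum_{e\notin T}\bar a_eq_e.\tag{1}$$
Almost surely no alternating sum of entries along a circuit vanishes. By linear programming duality exactly one tree is then both feasible and dual feasible. We call it the *optimal tree*. By (1), its plan is the only optimal plan.

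Define $Z,\xi,\eta$ by
$$e^{-\lambda_i-\mu_j}=Z\xi_i\eta_j,\qquad \sum\xi_i=\sum\eta_j=1.$$

LEMMA 1. *A given tree $T$ is dual feasible with probability $\pi(T)/(N-2)!$. Conditionally on this event the following are independent: $Z$, which has the gamma law of shape $N-1$; the vectors $\xi$ and $\eta$, which have the Dirichlet laws with parameters $(d_i)$ and $(d_j)$; and the differences $e^{-a_{ij}}-Z\xi_i\eta_j$, $ij\notin T$, which are standard exponential.*

To prove this, fix a row $i_0$ and a column $j_0$. The $N-1$ numbers $\log(Z\xi_{i_0}\eta_{j_0})$, $\log(\xi_i/\xi_{i_0})$, $\log(\eta_j/\eta_{j_0})$ and the $N-1$ entries on $T$ are integral linear combinations of each other. The Jacobian between them is therefore $\pm1$, whence
$$\prod_{e\in T}da_e=\frac{dZ}{Z}\,\frac{d\xi}{\prod_i\xi_i}\,\frac{d\eta}{\prod_j\eta_j},\qquad d\xi=\prod_{i\ne i_0}d\xi_i,\quad d\eta=\prod_{j\ne j_0}d\eta_j .$$
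A cell of $T$ contributes the density $Z\xi_i\eta_j\exp(-Z\xi_i\eta_j)$. Any other cell has positive reduced cost with probability $\exp(-Z\xi_i\eta_j)$. The exponential factors of all $mn$ cells multiply to $e^{-Z}$. On the event of dual feasibility we thus obtain the measure
$$Z^{N-2}e^{-Z}dZ\cdot\prod_i\xi_i^{d_i-1}d\xi\cdot\prod_j\eta_j^{d_j-1}d\eta .$$
Its mass is $(N-2)!\,\pi(T)/(N-2)!^2$. The last assertion is the lack of memory of the exponential variables $e^{-a_{ij}}$. Q.E.D.

Summing over the feasible trees, we recover Kochetkov's identity
$$\sum_{T\text{ feasible}}\pi(T)=(N-2)!,\tag{2}$$
which is trivially true for $N=2$ as well.

**3. The stack rule.** Arrange the $N$ lines in a cyclic order. Cut the cycle at a place from which all partial sums of the $b_v$ are nonnegative, and read the lines in turn. Row $i$ puts $r_i$ units on top of a stack, and column $j$ removes the top $c_j$ units. The amounts passing from $i$ to $j$ form the *stack plan*. For nondegenerate margins there is exactly one admissible cut. If there are several, the stack is empty at each, and all give the same plan.

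THEOREM 1. *For independent Gumbel entries and any margins, the optimal plan has the law of the stack plan of a uniformly random cyclic order. A feasible tree $T$ is optimal with probability $\pi(T)/(N-2)!$, and for $s>-1/\max w_v$*
$$E\,e^{-sM}=\frac1{\Gamma(N-1+sR)}\sum_{T\text{ feasible}}\ \prod_v\Gamma(d_v+sw_v).\tag{3}$$

The law of the tree is given by Lemma 1. For the optimal tree,
$$M=\sum r_i\lambda_i+\sum c_j\mu_j=-R\log Z-\sum r_i\log\xi_i-\sum c_j\log\eta_j,\tag{4}$$
so (3) follows from the moments of the gamma and Dirichlet laws.

To prove the first assertion, *decorate* a feasible tree as follows. Choose a root edge $i_0j_0$. Each line $v$ then has a parent edge $e(v)$, which for $i_0$ and $j_0$ is the root, and $d_v-1$ children. Order the children of each line. There are $(N-1)\pi(T)$ decorations of $T$, and by (2) there are $(N-1)!$ decorated trees in all.

If $v$ has children $v_1,\dots,v_k$, define the word
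$$W(v)=\begin{cases}v\,W(v_1)\cdots W(v_k)&\text{if $v$ is a row,}\\ W(v_1)\cdots W(v_k)\,v&\text{if $v$ is a column.}\end{cases}$$
Write $p=p^T$. Reading $W(v)$ makes the shipments of $p$ within the subtree of $v$, and acts on the stack as follows.

(i) If $v$ is a row, the earlier stack is untouched, and $p_{e(v)}$ units from $v$ are left on top of it.

(ii) If $v$ is a column, the earlier stack is untouched until the last letter. Then $v$ takes everything new and the top $p_{e(v)}$ units of the earlier stack, provided these are present.

Both statements follow by induction from $w_v=p_{e(v)}+\sum_lp_{e(v_l)}$. Hence $W=W(i_0)W(j_0)$ can be read from an empty stack and produces $p^T$.

For nondegenerate margins the cyclic order of $W$ determines $W$. In turn $W$ determines the tree (the support of the plan), the root (the first and last letters), and the orders of the children (their orders of appearance). We have an injection, hence a bijection, from the decorated trees to the $(N-1)!$ cyclic orders. So $T$ comes from a fraction $\pi(T)/(N-2)!$ of them. For degenerate $b$ use the bijection belonging to $b'$; statements (i) and (ii) hold for $b$ as well. Q.E.D.

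For equidistributions, the orders in which all rows precede all columns give the vertices obtained in [1, Sec. 5] from the diagonal of the rectangle. Contrary to a statement made there, other vertices can occur (cf. [11]). For $m=3$, $n=4$ there are 72 diagonal vertices, each optimal with probability $1/120$, and 24 vertices with a column of degree three, each optimal with probability $1/60$.

**4. The expected maximum.** Although the set of feasible trees is complicated, the mean of $M$ involves only the numbers $b(S)^+=\max(b(S),0)$.

THEOREM 2. *For independent Gumbel entries and any margins,*
$$EM=\gamma R+\sum_{k=1}^{N-3}\frac1k\left(R-\binom{N-2}{k}^{-1}\sum_{|S|=k+1}b(S)^+\right).\tag{5}$$

The *walls* $b(S)=0$ divide the convex cone of margins into *chambers*, in each of which the set of feasible trees is constant. We first describe the change at a wall; compare the count of "bridges" in [9].

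LEMMA 2. *Let $b$ lie on the wall $b(S)=0$ and on no other, and let $S'$ be the complement of $S$. Near $b$, the trees feasible for $b(S)>0$ but not for $b(S)<0$ are exactly the trees $T_1\cup T_2\cup\{ij\}$, where $T_1$ and $T_2$ are feasible for the restrictions of $b$ to $S$ and $S'$, $i$ is a row of $S$, and $j$ is a column of $S'$.*

Indeed, the two restrictions are nondegenerate margins. Only $b(S)$ and $b(S')$ change sign near $b$, so such a tree has an edge with $S_e=S$. On the wall this edge carries nothing, and the other edges carry what they carry in $T_1$ and $T_2$. Q.E.D.

To prove Theorem 2 we take expectations in (4). Since $\Gamma'(d)/\Gamma(d)=H_{d-1}-\gamma$, we get
$$EM=R(\gamma+H_{N-2})-\frac{\Lambda}{(N-2)!},\qquad \Lambda=\sum_{T\text{ feasible}}\pi(T)\sum_vw_vH_{d_v-1}.$$
On each chamber, together with the degenerate margins on its boundary, $\Lambda$ is a linear form in $b$. It equals $\sum G_T'(0)$, where
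$$G_T(s)=\prod_v\frac{\Gamma(d_v+sw_v)}{\Gamma(1+sw_v)},\qquad G_T(0)=\pi(T).$$

In Lemma 2 let $k=|S|$ and $k'=N-k$. Adding the edge $ij$ multiplies $G_{T_1}G_{T_2}$ by $(d_i+sr_i)(d_j+sc_j)$, the degrees being those in $T_1$ and $T_2$. The polynomials $\sum G_T$ belonging to the chambers $b(S)>0$ and $b(S)<0$ therefore differ by $(\sum G_{T_1})(\sum G_{T_2})$ times
$$\big(k-1+s\,r(S)\big)\big(k'-1+s\,c(S')\big)-\big(k-1+s\,c(S)\big)\big(k'-1+s\,r(S')\big).$$
This factor vanishes at $s=0$ and has derivative $(N-2)b(S)$ there. By (2), the two linear forms for $\Lambda/(N-2)!$ differ by $\omega_kb(S)$, where
$$\omega_k=\frac{(k-2)!\,(k'-2)!}{(N-3)!}=\binom{N-2}{k-1}^{-1}\left(\frac1{k-1}+\frac1{k'-1}\right).$$
Consequently
$$EM+\frac14\sum_{2\le|S|\le N-2}\omega_{|S|}\,|b(S)|\tag{6}$$
is the same linear form on neighboring chambers, and hence on all chambers. It is symmetric in the rows and in the columns, so it is a multiple of $R$.

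To find the multiple let $r_1,c_1\to R$, the other margins tending to 0. Then $EM\to\gamma R$. Also $|b(S)|\to R$ for $2\binom{N-2}{k-1}$ sets of size $k$, and $b(S)\to0$ for the others. So (6) equals $R(\gamma+H_{N-3})$. Finally, $\sum_{|S|=k}|b(S)|$ is unchanged when $k$ is replaced by $N-k$, and equals $2\sum_{|S|=k}b(S)^+$. This gives (5). Q.E.D.

**5. The equidistribution problem.** For equal supplies and equal demands the inner sum in (5) telescopes.

THEOREM 3. *For independent Gumbel entries, row sums $1/m$ and column sums $1/n$,*
$$EM=\gamma+\sum_{k=1}^{N-3}\frac{1-h_k}{k},\qquad h_k=\max_x\frac{\binom{m-1}{x}\binom{n-1}{k-x}}{\binom{N-2}{k}}.\tag{7}$$
*If $N\to\infty$ and $m/N\to\theta\in(0,1)$, then $EM=\log N+2\gamma-\Phi(\theta)+o(1)$, where*
$$\Phi(\theta)=\sum_{k\ge1}\frac{\beta_k(\theta)}k,\qquad \beta_k(\theta)=\max_x\binom kx\theta^x(1-\theta)^{k-x}.$$
*The function $\Phi$ is continuous on $(0,1)$. It is differentiable at every irrational point and at no rational point.*

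To prove (7), put $A_x=\binom{m-1}x\binom{n-1}{k-x}$. The sum of $b(S)$ over the sets with $x$ rows and $y=k+1-x$ columns is
$$\binom mx\binom ny\left(\frac xm-\frac yn\right)=A_{x-1}-A_x.$$
The factor in parentheses increases with $x$, so the positive terms add up to $\max A_x$.

For fixed $k$ we have $h_k\to\beta_k(\theta)$. A uniformly random set $S$ of size $k+1$ satisfies
$$E\,b(S)^+=\rho h_k,\qquad E\,b(S)^2=\rho\left(\frac1m+\frac1n\right),\qquad \rho=\frac{(k+1)(N-k-1)}{N(N-1)}.$$
Hence $h_k=O(\min(k,N-k-1)^{-1/2})$. The terms $h_k/k$ with $k>N/2$ thus contribute $O(N^{-1/2})$, and dominated convergence applies to the others. This gives the limit.

The maximum defining $\beta_k$ is attained at the integers $x$ with $(k+1)\theta-1\le x\le(k+1)\theta$. Its one-sided derivatives are
$$\beta_k(\theta)\,\frac{x-k\theta}{\theta(1-\theta)},$$
with the smallest such $x$ on the left and the largest on the right. These derivatives, like $\beta_k$ itself, are $O(k^{-1/2})$ locally uniformly. So $\Phi$ is continuous and may be differentiated term by term from either side. Its derivative jumps at $\theta$ by
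$$\frac1{\theta(1-\theta)}\sum_{k:\ (k+1)\theta\in\mathbb Z}\frac{\beta_k(\theta)}k,$$
which is positive exactly when $\theta$ is rational. Q.E.D.

As a check, take $m=2$, $n=3$. Then $M$ is the mean of the six entries plus one sixth of the range of the three logistic variables $a_{1j}-a_{2j}$. This range has mean 3, so $EM=\gamma+\frac12$, in agreement with (7).

When $n=lm$, the sum (3) can be evaluated too. Take row sums $l$ and column sums 1, and obtain $b'$ by moving a small amount from row 1 to each other row. Root a feasible tree at row 1. Its shipments for $b'$ lie in $(0,1]$. For $b$ this forces shipment 0 between a row and its parent and shipment 1 between a column and its parent. So every row has $l$ children, and conversely every such tree is feasible. Summing over the column degrees by Sec. 9(1) and Vandermonde's identity gives
$$E\,e^{-sM}=\frac{n!}{l!^{\,m}}\;\frac{\Gamma(1+s)^n\,\Gamma(1+l+ls)^m}{\Gamma(1+n+ns)}.\tag{8}$$

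**6. The number of pivots.** We analyze the parametric dual simplex method. We may suppose $b$ nondegenerate, since the optimal tree for $b'$ also solves the problem for $b$.

Choose starting margins $b^0$, independently of $a$, in which rows $2,\dots,m$ together supply less than the smallest demand. The optimal tree for $b^0$ is immediate: join row 1 to every column, and each other row $i$ to the column maximizing $a_{ij}-a_{1j}$. (This is the starting tree of [12].) Now move the margins along the segment from $b^0$ to $b$. We take $b^0$ outside finitely many hyperplanes, so that the segment meets the walls one at a time.

Suppose $b(S)$ passes from negative to positive and the current tree becomes infeasible. Delete its edge between $S$ and $S'$, and insert the cell of least reduced cost with row in $S$ and column in $S'$. This is one *pivot*. The new tree is feasible by Lemma 2. It is also dual feasible: subtract that least reduced cost from the $\lambda_i$ in $S$ and add it to the $\mu_j$ in $S$.

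For asymptotic statements we use the condition
$$w_v\le1\ \text{ for all }v,\qquad R\ge\kappa N,\tag{A}$$
with $\kappa>0$ fixed. After scaling, it holds for equidistributions with $m/n$ and $n/m$ bounded.

THEOREM 4. *For independent Gumbel entries and any nondegenerate margins, the expected number of pivots of this method is*
$$(N-1)\sum_{k=2}^{N-2}\frac{t_k}k<N\log N.$$
*Here $t_k$ is the fraction, among the sets $S$ of $k$ lines other than row 1, of those that contain a column and have $b(S)>0$. Under* (A) *the expectation is $(\frac12+o(1))N\log N$ as $N\to\infty$.*

To prove this, consider the crossing of a wall with $|S|=k$. A pivot occurs exactly when the optimal tree just after the crossing is one of the trees of Lemma 2. These have $\pi(T)=\pi(T_1)\pi(T_2)d_id_j$. By Lemma 1 and (2), the probability of a pivot is
$$\frac{(k-2)!\,(k'-2)!\,(k-1)(k'-1)}{(N-2)!}=\binom{N-2}{k-1}^{-1}.$$
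Name each wall by the set $S$ that avoids row 1. A set of rows alone always has $b(S)>0$, while a set containing a column has $b^0(S)<0$. So the walls crossed are those counted by the $t_k$, each crossed once. The formula follows from $\binom{N-1}k/\binom{N-2}{k-1}=(N-1)/k$.

Under (A), for $k\le N/2$, the sum $b(S)$ over a random $k$-set avoiding row 1 has bounded mean and variance of order $k$. By Sec. 9(2), $t_k\to\frac12$ as $k\to\infty$ in this range. The terms with $k>N/2$ contribute $O(N)$. Q.E.D.

For comparison, the bound of [13] for the related successive shortest path method allows much more general networks and cost distributions. On a complete bipartite network it is of order $mnN$.

**7. Large matrices and other distributions.** Let $g$ be a matrix of independent Gumbel variables. We consider the matrix with entries $\varphi(g_{ij})$, where
$$\varphi\in C^1(\mathbb R),\quad \varphi'>0,\quad E\varphi'(g_{11})^2<\infty,\quad \lim_{t\to\infty}\frac{\varphi'(t+x)}{\varphi'(t)}=1\ \text{ for every }x.\tag{B}$$
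If the entries have distribution function $F$, then $\varphi'(t)$ is the value of $F\log(1/F)/F'$ at $\varphi(t)$. From this one checks (B) for the normal, logistic, gamma and lognormal laws.

Let $p$ and $M$ be the optimal plan and the maximum for $g$, and let $p^\varphi$ and $M^\varphi$ be those for $\varphi(g)$. Put $\ell=\log N$ and $\|q\|=\sum|q_e|$.

THEOREM 5. *Let $\varphi$ satisfy* (B)*, and let $N\to\infty$ with margins satisfying* (A)*. Then*
$$E\|p^\varphi-p\|=o(N),$$
$$EM^\varphi=R\varphi(\ell)+\varphi'(\ell)\big(EM-R\ell+o(N)\big),$$
$$\operatorname{Var}M^\varphi\sim\varphi'(\ell)^2\operatorname{Var}M.$$
*Moreover $\operatorname{Var}M$ is of exact order $N$, and $(M^\varphi-EM^\varphi)/\sqrt{\operatorname{Var}M^\varphi}$ tends in law to the standard normal.*

Thus the stack rule describes all but a vanishing fraction of the optimal plan for each of these laws. For example, with standard normal entries and the margins of Theorem 3, if $m/N\to\theta\in(0,1)$, the expected maximum is
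$$\sqrt{2\ell}+\frac{2\gamma-\Phi(\theta)-\frac12\log(4\pi\ell)+o(1)}{\sqrt{2\ell}}.$$

The proof has four parts. Constants may depend on $\kappa$ and $\varphi$. By (A), all entries of a plan are at most 1, and $R\le\min(m,n)$.

(*a*) *Stability.* Nearly optimal plans are close to the optimal one. For assignments with exponential costs this is Aldous's "asymptotic essential uniqueness" [2]. Here it comes from the stack rule.

LEMMA 3. *Assume* (A)*. For every $\varepsilon>0$ there is $C_\varepsilon\ge1$ such that, for large $N$, all plans $q$ satisfy*
$$\|q-p\|\le C_\varepsilon\big(M-\langle g,q\rangle\big)+U,$$
*where $U=U(g)\geq0$ and $EU\le\varepsilon N$.*

Let $T$ be the optimal tree and $\nu=\sum_{e\notin T}q_e$. Fix an integer $L<N/2$. Call an edge of $T$ *long* if both its sides have more than $L$ lines, and let $K$ be the number of long edges.

Every plan ships the same net amount out of $S_e$. Hence $|q_e-p_e|$ is at most the mass of $q$ on the cells outside $T$ that join the two sides of $e$. The sides of size at most $L$ containing a given line are nested, so there are at most $L$ of them. Thus each cell outside $T$ is counted for at most $2L$ edges that are not long, and
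$$\|q-p\|\le(2L+1)\nu+K.$$
Let $K'$ be the number of cells outside $T$ with reduced cost below $\delta$. By (1) and Lemma 1,
$$\nu\le\delta^{-1}\big(M-\langle g,q\rangle\big)+K',\qquad EK'\le(e^\delta-1)EZ\le(e^\delta-1)N.$$

To estimate $K$, decorate $T$ at random, so that its cyclic order is uniform. A long edge is $e(v)$ for some $v$ whose word has more than $L$ letters. If $v$ is a row, the first $L$ partial sums read forward from $v$ are nonnegative, by (i) of Sec. 3. If $v$ is a column, the first $L$ partial sums read backward from $v$ are nonpositive, by (ii).

Up to an error $L^2/N$ in probability, $L$ consecutive letters from a random starting place are independent uniform lines. The resulting walk has steps in $[-1,1]$ with mean 0 and variance at least $(2R/N)^2\geq4\kappa^2$. By optional stopping it leaves $[0,h]$ at the top with probability at most $1/h$, and its mean exit time is at most $(h+1)^2/4\kappa^2$. With $h=L^{1/3}$, it stays nonnegative for $L$ steps with probability $O(L^{-1/3})$. The same holds for staying nonpositive. Hence $EK=O(NL^{-1/3}+L^2)$.

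Now take $U=K+(2L+1)K'$, choosing first $L$ large and then $\delta$ small. Q.E.D.

(*b*) *The normal limit for Gumbel entries.* We use Stein's equation and the concentration of an overlap, in the manner of [14].

In (4) the variable $Z$ is independent of $(T,\xi,\eta)$, so $\operatorname{Var}M\ge R^2\operatorname{Var}\log Z\ge R^2/N$. The gradient of $M$ is $p$, so $\operatorname{Var}M=O(N)$ by Sec. 9(3). Put $Y=(M-EM)/\sqrt N$.

Let $X(t)$ be the stationary matrix process of Sec. 9(4), with $X(0)=g$. Let $p(t)$ be its optimal plan, and put
$$Q_t=\frac1N\sum_ep_e(0)\,p_e(t)\,J_e(t)\in[0,1].$$
For $h$ with bounded continuous derivative, Sec. 9(4) gives
$$E\,Yh(Y)=\int_0^\tau E\big[h'(Y)Q_t\big]\,dt+O(e^{-c\tau}),\tag{9}$$
uniformly in $N$.

We claim that $E|Q_t-EQ_t|\to0$ for fixed $t$. For $0\le\alpha\le1$ let
$$\Psi(\alpha)=\max_{q,q'}\Big(\langle X(0),q\rangle+\langle X(t),q'\rangle+\alpha\sum_eq_eq'_eJ_e(t)\Big),$$
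the maximum being over pairs of plans. The last sum differs from $NQ_t$ by at most $\|q-p(0)\|+\|q'-p(t)\|$. With $\alpha=1/C_\varepsilon$, Lemma 3 therefore gives
$$0\le\frac{\Psi(\alpha)-\Psi(0)}{\alpha N}-Q_t\le\frac{U(X(0))+U(X(t))}N.\tag{10}$$
The right side has mean at most $2\varepsilon$.

Replacing the path $X_e$ by an independent copy lowers $\Psi$ by at most $(q_e+q'_e)(2A+1)$. Here $q,q'$ are maximizers, and $A$ is the greatest modulus of the $4mn$ Gumbel variables given by all paths and their copies at times $0$ and $t$. We have $\sum(q_e+q_e')^2\le4N$ and $EA^2=O(\log^2N)$. By Sec. 9(5), $\Psi(\alpha)$ and $\Psi(0)$ have variance $O(N\log^2N)=o(N^2)$. As $\varepsilon$ is arbitrary, (10) proves the claim.

We may thus replace $Q_t$ by $EQ_t$ in (9), with error $o(1)$. Compare the result with the case $h(y)=y$, and let first $N$ and then $\tau$ tend to infinity. We obtain
$$E\,Yh(Y)-\operatorname{Var}Y\cdot Eh'(Y)\to0.$$
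Take any subsequence along which $Y$ converges in law and $\operatorname{Var}Y\to\sigma^2>0$. Since $Y$ is bounded in $L^2$, we can pass to the limit with $h(y)=\cos uy$ and $\sin uy$. The limiting characteristic function satisfies $\chi'(u)=-\sigma^2u\chi(u)$, so the limit is normal with variance $\sigma^2$. This proves the theorem for $\varphi(t)=t$.

(*c*) *The entries used.* Optimal plans lie mostly on cells with $g_e$ near $\ell$.

LEMMA 4. *Assume* (A) *and* (B)*. For $z=p$ or $z=p^\varphi$, and all $x\ge0$,*
$$E\sum_{e:\ |g_e-\ell|>x}z_e\le CNe^{-x/3}.$$

It suffices to treat $p^\varphi$, since the identity satisfies (B). The expected number of cells with $g_e>\ell+x$ is at most $Ne^{-x}$.

For the low cells put $k=\lceil Ne^{-x/3}\rceil$. If $k>\min(m,n)$, then $R\le k-1$ and we are done. Otherwise, the probability that some $k$ by $k$ submatrix of $g$ has no entry above $\ell-x$ is at most
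$$2^N\exp(-k^2e^x/N)\le2^N\exp(-Ne^{x/3})\le Ce^{-x/3}.$$
Suppose there is no such submatrix, and let $\lambda,\mu$ be an optimal dual solution for $\varphi(g)$. The $k$ rows with least $\lambda_i$ and the $k$ columns with least $\mu_j$ meet in a cell where $\lambda_i+\mu_j\ge\varphi(g_{ij})>\varphi(\ell-x)$. Hence $\lambda_i+\mu_j>\varphi(\ell-x)$ at every cell outside the $k-1$ lowest rows and the $k-1$ lowest columns. Cells used by the plan have $\varphi(g_{ij})=\lambda_i+\mu_j$. The used cells with $g_e<\ell-x$ therefore lie in $2(k-1)$ lines, and carry at most $2Ne^{-x/3}$. Q.E.D.

(*d*) *Passage to $\varphi$.* Put
$$f(t)=\ell+\frac{\varphi(t)-\varphi(\ell)}{\varphi'(\ell)},\qquad D(t)=|f(t)-t|+(f'(t)-1)^2.$$
The matrix $f(g)$ has optimal plan $p^\varphi$. Its maximum $\tilde M$ satisfies $M^\varphi=R\varphi(\ell)+\varphi'(\ell)(\tilde M-R\ell)$. We first show that
$$E\sum_ez_eD(g_e)=o(N)\qquad(z=p\text{ or }p^\varphi).\tag{11}$$

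By Sec. 9(6), $D\to0$ uniformly on $|t-\ell|\le x$ for fixed $x$, and $D(t)\le Ce^{|t-\ell|/10}$ for $t\ge t_0$. By Lemma 4, the cells with $g_e\ge t_0$ and $|g_e-\ell|>x$ contribute $O(Ne^{-x/5})$. Since $x$ is arbitrary, all cells with $g_e\ge t_0$ together contribute $o(N)$.

For the remaining cells note that $1/\varphi'(\ell)=O(N^{1/20})$. Both $\varphi'(g_e)$ and $\varphi(g_e)$ are square integrable, by (B) and Sec. 9(3). Hence $E[D(g_e);\,g_e<t_0]=O(N^{1/10})$. When the other entries are fixed, $z_e$ is nondecreasing in $g_e$, because the maximum is a convex function of the entries. Therefore
$$E[z_eD(g_e);\ g_e<t_0]\le CN^{1/10}\,E[z_e;\ t_0<g_e<t_0+1].$$
By Lemma 4 the sum over $e$ is $O(N^{1/10+2/3})$. This proves (11).

The optimality of the two plans gives
$$\langle f(g)-g,\,p\rangle\le\tilde M-M\le\langle f(g)-g,\,p^\varphi\rangle,$$
$$0\le M-\langle g,p^\varphi\rangle\le\langle f(g)-g,\,p^\varphi-p\rangle.$$
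By (11), the first line yields $E\tilde M=EM+o(N)$. The second, with Lemma 3, yields $E\|p^\varphi-p\|=o(N)$. Finally, by Sec. 9(3),
$$c\operatorname{Var}(\tilde M-M)\le E\sum_e\big(p^\varphi_ef'(g_e)-p_e\big)^2\le2E\sum_ep_e^\varphi D(g_e)+2E\|p^\varphi-p\|=o(N).$$
Since $\operatorname{Var}M$ is of order $N$, the assertions on the variance and the normal limit pass from $M$ to $\tilde M$, and so to $M^\varphi$. This proves Theorem 5. Q.E.D.

**8. Related problems.** We note some consequences and some limits of the method.

(1) Adding constants to rows and columns does not change the optimal plan. The stack rule therefore also gives the law of the plan minimizing $\prod E_{ij}^{\,p_{ij}}$, where the $E_{ij}$ are independent exponential variables whose matrix of rates has rank one.

(2) For Gumbel entries, the optimal plan, the dual solution and $M$ can be sampled together with $O(N)$ arithmetic operations and random draws, without forming the matrix. The other entries can then be filled in by Lemma 1. This produces test problems with exactly independent entries and a known solution.

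(3) For the assignment problem with Gumbel entries, (8) gives $EM=n(\gamma+H_n-1)$. The row-by-row $s$-procedure of [1, Sec. 3] has mean $n\gamma+\log n!$. Its expected loss per row thus tends to $\gamma$.

(4) Condition (B) does not cover uniform entries, or the minimum for exponential entries. For general margins we have no exact law in those cases. Theorem 4 is proved only for Gumbel entries. The variance in Theorem 5 is determined by (3), but we have no formula for it as simple as (5).

**9. Standard facts used.**

(1) The complete bipartite graph has $(m-1)!\,(n-1)!/\prod(d_v-1)!$ spanning trees with given positive degrees summing to $N-1$ on each side [15].

(2) Draw $k$ terms without replacement from a population of at least $k/\vartheta$ numbers, with $\vartheta<1$ fixed. If the numbers are uniformly bounded and the population variance is bounded away from 0, the standardized sum tends to the normal law as $k\to\infty$ [16].

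(3) (Poincaré inequality.) There is $c>0$ such that $c\operatorname{Var}F\le E|\nabla F|^2$ for every locally Lipschitz function $F$ of any number of independent Gumbel variables. Such an inequality holds for every log-concave law on the line and passes to products [17].

(4) The diffusion $dX=(e^{-X}-1)\,dt+\sqrt2\,dB$ is reversible for the Gumbel law. Its solution is
$$X(t)=\sqrt2B_t-t+\log\Big(e^{X(0)}+\int_0^te^{u-\sqrt2B_u}\,du\Big),$$
so $J(t)=\partial X(t)/\partial X(0)$ lies in $(0,1]$. Let the entries of a matrix move independently in this way, with semigroup $P_t$. For Lipschitz functions $F$ and $G$,
$$\partial_eP_tF=E\big[\partial_eF(X(t))\,J_e(t)\mid X(0)\big],\qquad \operatorname{Var}P_tF\le e^{-2ct}\operatorname{Var}F,$$
$$\operatorname{Cov}(G,F)-\operatorname{Cov}(G,P_\tau F)=\int_0^\tau E\langle\nabla G,\nabla P_tF\rangle\,dt.$$
The first formula is the chain rule; for the others see [17].

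(5) (Efron–Stein inequality.) If $F$ is a square integrable function of independent variables, and $F^{(e)}$ results from resampling the $e$th of them, then $\operatorname{Var}F\le\sum_eE\big((F-F^{(e)})^+\big)^2$ [18, Theorem 3.1].

(6) Under (B), $\varphi'(t+x)/\varphi'(t)\to1$ locally uniformly in $x$. There is also a $t_0$ such that $\varphi'(t)/\varphi'(t')\le2e^{|t-t'|/20}$ for $t,t'\ge t_0$. These are Theorems 1.2.1 and 1.5.6 of [19], applied to the slowly varying function $\varphi'(\log y)$.
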